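# On the Average and Typical Size of Levenshtein Balls up to a Small Linear Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage in DNA must cope with a number of deletions and insertions that grows with the length of the strand. In contrast, the average size of a ball in the Fixed Length Levenshtein (FLL) metric has been computed for radius one and, for binary words, radius two. We treat every radius $1\le t\le\delta_0n$, where $n$ is the length, the alphabet is fixed, and $\delta_0>0$ is a small constant depending on the alphabet. In this range we find the average size of a ball up to a factor $1+o(1)$, and we prove a central limit theorem for the logarithm of the size of a ball with a random center. Within the range, almost all balls have nearly the average size if and only if $t=o(\sqrt n)$. For a sufficiently small fraction of deletions, the results improve Levenshtein's lower bound on the size of deletion-correcting codes by an exponential factor.

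## I. Introduction

Synthesis and sequencing of DNA lose and add symbols at a small but positive rate. The relevant error balls therefore have a radius that grows with the length of the stored word, and their sizes determine what the standard existence arguments for codes can achieve.

Two words $x,y\in\mathbb Z_q^n$ whose longest common subsequence has length $n-t$ are at *FLL distance* $t$. The ball $L_t(x)$ consists of the words at distance at most $t$ from $x$. Its size depends on $x$. It is hard to count because many sequences of edits may produce the same word.

Sala and Dolecek [1] gave a formula for $|L_1(x)|$. Bar-Lev, Etzion, and Yaakobi [2] determined its minimum, maximum, and average. Wang and Wang [3] proved that it is concentrated around the average. He and Ye [4] obtained the average and a concentration bound for binary balls of radius two, and Xi, Sun, and Ge [5] did so for burst balls of unit radius. The largest anticodes of fixed diameter and large length were found by Yu, Ge, and Schwartz [6].

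For a growing radius, the usual estimates are upper bounds that count edit sequences or common subsequences [7], [8]. For a linear radius, superadditivity shows that the average has an exponential growth rate, as in [9], but does not evaluate it.

In this paper we determine the average size and the limiting distribution for all $1\le t\le\delta_0n$. Let $X$ be uniform in $\mathbb Z_q^n$, and put $\delta=t/n$ and
$$M(n,t)=\frac1{(t!)^2}\left(\frac{(q-1)^2n^2}{q}\right)^t,\qquad \kappa=\frac{q^2}{(q-1)^2},\qquad \kappa'=\kappa+\frac1{2(q-1)}.$$
Theorem 1 states that
$$\mathbb E|L_t(X)|=(1+o(1))\,M(n,t)\,\chi(\delta)\,e^{n\psi(\delta)},$$
where $\psi(\delta)=-\kappa\delta^2+\cdots$ and $\chi(\delta)=1+\cdots$ are convergent power series. Dividing by $q^n$ gives the probability that two random words have a common subsequence of length $n-t$. Theorem 3 states that
$$|L_t(X)|=M(n,t)\,\exp\big(n\lambda(\delta)+\sigma(\delta)\sqrt n\,Z_n\big),$$
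where $Z_n$ is asymptotically standard normal, and $\lambda(\delta)\sim-\kappa'\delta^2$ and $\sigma(\delta)\sim\delta/\sqrt{q-1}$ as $\delta\to0$. Since $\kappa'>\kappa$, the average stops describing most balls when $t$ reaches the order of $\sqrt n$.

The constant $\delta_0$ given by the proofs is very small, and nothing is claimed beyond it. Some restriction on $t$ is needed. Once $t/n$ exceeds $1-\gamma_q$ by a constant, where $\gamma_q$ is the Chvátal–Sankoff constant [10], almost every ball contains almost all words.

Section II gives the definitions and the known tools. Section III factors the generating function of the distances from a word. The average size is found in Section IV, and the typical size and its consequences in Section V.

## II. Preliminaries

Fix $q\ge2$, and let $\alpha=(q-1)/q$ and $\beta=q-1$. Implied constants depend only on $q$, and $\tilde O$ also hides a fixed power of $\ln n$. The constant $\delta_0$ will be decreased finitely many times. We write $X_n$, or $X$, for a uniform word of length $n$, and $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$.

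For an interval $I$ of positions, $x_I$ is the corresponding *factor* of $x$. A *cut* is the place between two consecutive positions. The length of a longest common subsequence is $\operatorname{lcs}(x,y)$. The number of runs of $x$ is $\rho(x)$. The number of intervals of length at least three on which $x$ alternates between two distinct symbols is $\tau(x)$.

**Definition 1.** For $0\le a\le|x|$ and $b\ge0$, the *deletion-insertion sphere* $DI_{a,b}(x)$ is the set of words $y$ of length $|x|-a+b$ with $\operatorname{lcs}(x,y)\ge|x|-a$. Thus $L_t(x)=DI_{t,t}(x)$.

**Definition 2.** The *distance enumerator* of a nonempty word $x$ is
$$W_x(u,v)=\sum_{y}u^{|x|-\operatorname{lcs}(x,y)}\,v^{|y|-\operatorname{lcs}(x,y)},$$
where $y$ ranges over words of all lengths. For the empty word we set $W=1$.

Summing over the distances $0,\dots,t$ gives
$$|L_t(x)|=[u^tv^t]\,\frac{W_x(u,v)}{1-uv}.\tag{1}$$

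The formula of [1] can be written as follows.

**Lemma 1** ([1]; see also [2]). For $x\in\mathbb Z_q^n$ we have $|L_1(x)|=\rho(x)(\beta n-1)+2-\tau(x)$.

Expand $\ln W_x=\sum c_{jk}u^jv^k$, and let
$$\nu(x)=\#\{i:x_{i+2}\notin\{x_i,x_{i+1}\}\}-\#\{i:x_{i+1}\notin\{x_i,x_{i+2}\}\}.$$

**Lemma 2.** If $|x|=n\ge2$, then $c_{00}=0$, $c_{10}=\rho$, $c_{01}=\beta n+q$, and
$$c_{20}=-\frac\rho2+\nu+O(1),\qquad c_{11}=1-(q+1)\rho-\tau,\qquad c_{02}=\frac{\beta^2n+q^2}2.$$

*Proof.* Decomposing a supersequence along the leftmost embedding of $x$ gives $W_x(0,v)=(1-\beta v)^{-n}(1-qv)^{-1}$. Also $[u]W_x=\rho$ and $[uv]W_x=|L_1(x)|-1$. This gives all the coefficients except $c_{20}$.

A set of deleted positions describes a leftmost embedding exactly when each deleted symbol differs from the next kept symbol, if there is one. Two nonadjacent positions qualify when both end runs. The pair $\{i,i+1\}$, with $i\le n-2$, qualifies when $x_{i+2}\notin\{x_i,x_{i+1}\}$. Hence $[u^2]W_x=\binom\rho2+\nu+O(1)$. ∎

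The events $X_i\ne X_{i+1}$ on consecutive symbols are independent, so $\rho(X)-1$ is binomial with parameters $n-1$ and $\alpha$. By symmetry $\mathbb E\nu=0$. Also $\mathbb E\tau=\sum_{\ell=3}^n(n-\ell+1)\beta q^{1-\ell}=n/q+O(1)$. Therefore
$$\mathbb Ec_{20}=-\alpha n/2+O(1),\qquad \mathbb Ec_{11}=-qn+O(1).\tag{2}$$

Two general tools will be used in Section V.

**Lemma 3** (Shapley–Folkman [11]). Let $S_1,\dots,S_k\subset\mathbb R^3$ be finite and nonempty. Every point of $\operatorname{conv}(S_1+\dots+S_k)$ is a sum of points $s_i\in\operatorname{conv}S_i$, where $s_i\in S_i$ for all but at most three indices.

**Lemma 4.** Let $\xi_1,\dots,\xi_k$ be independent random $L$-Lipschitz functions on a square of side at most 3, with $\|\sup|\xi_i|\|_2\le B$. Then
$$\Big\|\sup\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\Big\|_2=O\Big(B\sqrt{k\ln(2+L/B)}\Big).$$

*Proof.* We use symmetrization and Dudley's entropy bound [12, Secs. 2.2–2.3]. Given the $\xi_i$, the sum with random signs is a sub-Gaussian process. Its radius is at most $D=(\sum_i\sup\xi_i^2)^{1/2}$, and its covering number at scale $\eta$ is $O(1+kL^2/\eta^2)$. The conditional $L^2$ norm of its supremum is therefore $O\big((D+B\sqrt k)\sqrt{\ln(2+L/B)}\big)$. Finally, $\|D\|_2\le B\sqrt k$. ∎

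## III. Edit Scripts and the Distance Enumerator

In this section we select one edit script for each word $y$ and remove the other scripts by inclusion-exclusion over intervals. The scheme is modeled on the lace expansion for self-avoiding walks [13].

**Definition 3.** A *script* for a word $x$ of length $\ell$ is a sequence $s=(s_1,\dots,s_\ell)$. The entry $s_i$ specifies a word inserted before $x_i$, a word inserted after $x_i$, and whether $x_i$ is kept or deleted. The *output* is the concatenation of what the entries produce. A script that deletes $a$ symbols and inserts $b$ symbols has *cost* $a+b$ and *weight* $u^av^b$.

Fix a total order on the possible entries. Order the scripts for $x$ by cost, and break ties lexicographically. A script is *canonical* if it is the first one with its output. Let $f(s)=1$ if $s$ is canonical, and $f(s)=0$ otherwise. Then $W_x$ is the total weight of the canonical scripts.

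The restriction $s_I$ of a canonical script to an interval is canonical for $x_I$. Otherwise, replacing it would give an earlier script with the same output.

Define
$$g(s)=\sum(-1)^{k-1}f(s_{I_1})\cdots f(s_{I_k}),\qquad \pi_x(u,v)=\sum_sg(s)\,\mathrm{weight}(s).$$
The first sum is over all partitions of $[1,\ell]$ into nonempty intervals $I_1,\dots,I_k$. With concatenation as the product, this definition says that $(1-g)(1+f)=1$. Hence $f=g+g^2+\cdots$, and
$$W_x=\sum\pi_{x_{I_1}}\cdots\pi_{x_{I_k}},\tag{3}$$
with the sum over the same partitions.

Call an interval $I$ *critical* for $s$ if $s_I$ is not canonical, but the restriction of $s$ to each proper subinterval of $I$ is canonical.

**Lemma 5.** Every script satisfies $|g(s)|\le1$. If $\ell\ge2$ and $g(s)\ne0$, then the critical intervals cover $[1,\ell]$.

*Proof.* Put $h_0=1$ and $h_j=-g(s_{[1,j]})$. For each $j\ge1$ there is $a_j\in[0,j]$ such that $s_{[i+1,j]}$ is empty or canonical exactly when $a_j\le i\le j$. The identity $(1-g)(1+f)=1$ gives $\sum_{i=a_j}^jh_i=0$. So the partial sums $S_j=h_0+\dots+h_j$ satisfy $S_j=S_{a_j-1}$, with $S_{-1}=0$ and $S_0=1$. They all lie in $\{0,1\}$, which proves the first claim. (Greene [14] proved a bound of this kind for Möbius functions.)

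Suppose some cut is crossed by no critical interval. Then $f$ is multiplicative across this cut on every interval. Adding or removing the cut pairs off the terms of $g(s)$ with opposite signs, so $g(s)=0$. ∎

Let $\varepsilon=1/2000$.

**Definition 4.** A word $x$ of length $\ell$ is *repetitive* if, for some $r\le3\varepsilon\ell$, there are disjoint intervals $I_1<\dots<I_r$ and disjoint intervals $J_1<\dots<J_r$ with the following properties: $x_{I_h}=x_{J_h}$, the interval $J_h$ starts later than $I_h$, and $\sum_h|J_h|\ge\ell/4$.

Constant and alternating words of length at least $1/\varepsilon$ are repetitive.

**Lemma 6.** The word $X_\ell$ is repetitive with probability at most $e^{-\ell/8}$.

*Proof.* The intervals are determined by four sets of endpoints, so there are at most $(e/(3\varepsilon))^{12\varepsilon\ell}\le e^{0.046\ell}$ choices. For each choice, at least $\ell/4$ symbols must equal specified earlier symbols. This has probability at most $2^{-\ell/4}\le e^{-0.173\ell}$. ∎

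**Lemma 7.** If $|x|=\ell\ge2$ and some script $s$ of cost at most $\varepsilon\ell$ has $g(s)\ne0$, then $x$ is repetitive.

*Proof.* Take a minimal cover of $[1,\ell]$ by critical intervals. Its odd-numbered members are disjoint, and so are its even-numbered members. Keep a class of total length at least $\ell/2$.

Let $I$ be in this class, and let $k_I\ge1$ be the cost of $s_I$. Let $s'$ be the canonical script for $x_I$ with the same output. At no cut inside $I$ have $s_I$ and $s'$ produced the same number of symbols. Indeed, the two parts of $s_I$ at such a cut are canonical, so $s'$ could not precede $s_I$.

At least $|I|-2k_I$ output symbols are kept symbols in both scripts. The edits of the two scripts divide them into at most $2k_I+1\le3k_I$ stretches. Each script copies each stretch from an interval of $x$, so a stretch gives two intervals with equal contents. If the two intervals coincide, the stretch has length one, by the previous paragraph. After these are discarded, the remaining stretches have total length at least $|I|-5k_I$.

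Collect the remaining stretches over all $I$ in the class. For the $h$-th one, call its earlier interval $I_h$ and its later interval $J_h$. Both scripts preserve order, so both families are increasing and disjoint. There are at most $3\varepsilon\ell$ pairs, of total length at least $\ell/2-5\varepsilon\ell\ge\ell/4$. ∎

Choose $0<r_1<1/q$ with $(1+r_1)/(1-qr_1)^2\le e^{1/16}$, and let $r_0=r_1e^{-2/\varepsilon}$.

**Corollary 1.** Let $u,v$ be complex with $|u|,|v|\le r\le r_0$, and let $|x|=\ell$. If $\ell=1$, then $\pi_x=1+O(r)$. If $\ell\ge2$, then:

1. $|\pi_x|=O(r\ell)$ when $r\ell\le1$;
2. $|\pi_x|=O(re^{-\ell})$ when $x$ is not repetitive;
3. $\mathbb E|\pi_{X_\ell}|=O(re^{-\ell/16})$.

*Proof.* We have $\sum_sr^{\mathrm{cost}(s)}=\big((1+r)/(1-qr)^2\big)^\ell$. The script of cost zero has $g=1$ if $\ell=1$, and $g=0$ otherwise. With Lemma 5, this proves the case $\ell=1$ and the first item. It also gives $|\pi_x|\le(r/r_1)e^{\ell/16}$ for all $\ell\ge2$.

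If $x$ is not repetitive, only costs above $\varepsilon\ell$ contribute. Hence $|\pi_x|\le(r/r_0)(r_0/r_1)^{\varepsilon\ell}e^{\ell/16}\le(r/r_0)e^{-\ell}$. The last item follows from these two bounds and Lemma 6. ∎

**Definition 5.** A word is *$K$-regular* if none of its factors of length greater than $K$ is repetitive.

**Lemma 8.** There is $c_0>0$ such that, for every $K\ge1$ and every $K$-regular word $x$, the function $\ln W_x$ is analytic and bounded in modulus by $|x|$ on $|u|,|v|\le c_0K^{-3}$.

*Proof.* Let $r=c_0K^{-3}$ and $R_i=W_{x_{[1,i]}}/W_{x_{[1,i-1]}}$. We show by induction that $|R_i-1|\le1/(2K)$. By (3),
$$R_i=\pi_{x_i}+\sum_{\ell=2}^{i}\frac{\pi_{x_{[i-\ell+1,i]}}}{R_{i-1}\cdots R_{i-\ell+1}}.$$
The induction hypothesis gives $|R_j|^{-1}\le\min(2,e^{1/K})$ for $j<i$. By Corollary 1, the terms with $2\le\ell\le K$ contribute $O(rK^2)$, and the later terms contribute $O\big(r\sum_\ell(2/e)^\ell\big)$. So $|R_i-1|=O(c_0/K)$, which suffices for small $c_0$. Now $\ln W_x=\sum_i\ln R_i$. ∎

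By Cauchy's estimates, a $K$-regular word satisfies
$$|c_{jk}|\le|x|\,(K^3/c_0)^{j+k}.\tag{4}$$

## IV. The Average Size of a Ball

The first lemma extracts the coefficient in (1), uniformly in the radius.

**Lemma 9.** There is an absolute constant $c_1>0$ with the following property. Let $A$ and $G$ be power series with real coefficients, analytic and bounded in modulus by 2 on $|u|,|v|<1$. Assume that $A(0,0)=1$ and that $G$ has no terms of degree below two. Let $G_2$ be the quadratic part of $G$, and let $H=u+v+G$.

Then there are functions $\psi_H(d)=G_2(d,d)+O(d^3)$ and $\chi_{H,A}(d)=1+O(d)$, analytic for $|d|\le c_1$, such that
$$[u^tv^t]\,Ae^{NH}=\frac{N^{2t}}{(t!)^2}\,e^{N\psi_H(d)}\Big(\chi_{H,A}(d)+O\big(\min(d,t^{-1/2})\big)\Big)$$
for all real $N>0$ and integers $t\ge1$ with $d=t/N\le c_1$. The implied constants are absolute.

*Proof.* The map $(u,v)\mapsto(uH_u,vH_v)$ is the identity up to uniformly bounded terms of degree at least two. So the equations $uH_u=vH_v=d$ have an analytic solution $u_0,v_0=d+O(d^2)$, which is positive for small $d>0$. Set
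$$\psi_H(d)=H(u_0,v_0)-2d-d\ln(u_0/d)-d\ln(v_0/d).$$
This equals $G_2(d,d)+O(d^3)$.

Apply Cauchy's formula on the torus $u=u_0e^{i\omega_1}$, $v=v_0e^{i\omega_2}$. The coefficient equals $(e/d)^{2t}e^{N\psi_H(d)}\mathcal I$, where
$$\mathcal I=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}A\,\exp\Big(t\sum_{j=1}^2(e^{i\omega_j}-1-i\omega_j)+\Xi(\omega)\Big)\,d\omega$$
and
$$\Xi=N\big(H(u,v)-H(u_0,v_0)\big)-t\sum_{j=1}^2(e^{i\omega_j}-1).$$
The function $\Xi$ and its gradient vanish at $0$, and its second derivatives are $O(Nd^2)$. Hence $|\Xi|=O(td|\omega|^2)$. For small $c_1$, the real part of the exponent is at most $-t|\omega|^2/10$, with or without $\Xi$.

With $A=1$ and $\Xi=0$, the integral would be $\mathcal I_0=(t^te^{-t}/t!)^2$, which has order $1/t$. Since $A=1+O(d)$ on the torus,
$$|\mathcal I-\mathcal I_0|=O\Big(\int(d+td|\omega|^2)\,e^{-t|\omega|^2/10}\,d\omega\Big)=O(d/t).$$

For the other error bound, let $dJ$ be the Hessian of $H(e^{\theta_1},e^{\theta_2})$ at $(\ln u_0,\ln v_0)$. Then $J$ is analytic in $d$ and equals the identity matrix plus $O(d)$. The exponent is $-\frac t2\omega^{T}J\omega+O(t|\omega|^3)$, and $A=A(u_0,v_0)+O(|\omega|)$. The same comparison, now with a Gaussian integral, gives
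$$\mathcal I=\frac{\chi_{H,A}(d)}{2\pi t}+O(t^{-3/2}),\qquad \chi_{H,A}(d)=\frac{A(u_0,v_0)}{\sqrt{\det J}}.$$
By Stirling's formula, $\mathcal I/\mathcal I_0=\chi_{H,A}(d)+O(\min(d,t^{-1/2}))$. Finally, $(e/d)^{2t}\mathcal I_0=N^{2t}/(t!)^2$. ∎

**Lemma 10.** There are $r_2>0$ and functions $A_*,H_*$, analytic on $|u|,|v|\le r_2$ and with real coefficients, such that
$$\mathbb EW_{X_n}=A_*e^{nH_*}+O(e^{-n/32})$$
uniformly on this set. Moreover, $A_*(0,0)=1$ and
$$H_*=\alpha u+\beta v-\tfrac12\alpha^2u^2-quv+\tfrac12\beta^2v^2+\cdots.$$

*Proof.* Let $P(z)=\sum_{\ell\ge1}z^\ell\,\mathbb E\pi_{X_\ell}$. Disjoint factors of $X$ are independent, so (3) gives
$$\sum_{n\ge0}z^n\,\mathbb EW_{X_n}=\frac1{1-P(z)}.$$
By Corollary 1, $P$ is analytic for $|z|<e^{1/16}$, and $P(z)=z+O(r_2)$ for $|z|\le e^{1/32}$.

For small $r_2$, Rouché's theorem shows that $1-P$ has exactly one zero $z_0=1+O(r_2)$ in the latter disc. This zero is simple, analytic in $(u,v)$, and real for real $(u,v)$. Integrating over the boundary of the disc gives the estimate, with $H_*=-\ln z_0$ and $A_*=1/(z_0P'(z_0))$. At $u=v=0$ we have $P(z)=z$.

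Near the origin, $H_*$ is thus the uniform limit of $n^{-1}\ln\mathbb EW_{X_n}$. Since $c_{01}$ is not random, the coefficients of $\ln\mathbb EW_{X_n}$ of degree at most two are $\mathbb Ec_{jk}$, except for that of $u^2$. This one is $\mathbb Ec_{20}+\frac12\operatorname{Var}\rho=-\alpha^2n/2+O(1)$. Lemma 2 and (2) give the others. ∎

**Theorem 1.** For every $q\ge2$ there are $\delta_0>0$ and functions
$$\psi(\delta)=-\frac{q^2}{(q-1)^2}\,\delta^2+O(\delta^3),\qquad\chi(\delta)=1+O(\delta),$$
analytic for $|\delta|\le\delta_0$, such that, uniformly for $1\le t\le\delta_0n$,
$$\mathbb E|L_t(X)|=\big(1+O(n^{-1/3})\big)\,M(n,t)\,\chi(t/n)\,e^{n\psi(t/n)}.$$

*Proof.* Take expectations in (1) and use Lemma 10. Its error term contributes $O(r_2^{-2t}e^{-n/32})$, which is $O(e^{-n/64})$ for small $\delta_0$. This is negligible, because every ball is nonempty.

Substitute $u=cu'/\alpha$ and $v=cv'/\beta$, where $c$ is a small constant. In the new variables, Lemma 9 applies with $N=cn$, $H=H_*/c$, and $A=A_*/(1-uv)$. It gives the formula with $\psi(\delta)=c\,\psi_H(\delta/c)$ and $\chi(\delta)=\chi_{H,A}(\delta/c)$, since $\min(t/N,t^{-1/2})\le N^{-1/3}$.

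The quadratic term of $\psi$ is the quadratic part of $H_*$ at $(\delta/\alpha,\delta/\beta)$. It equals $-q\delta^2/(\alpha\beta)=-\kappa\delta^2$. ∎

## V. The Typical Size of a Ball

### A. Balls with Small Radius

Let $K_n=\lceil100\ln n\rceil$.

**Definition 6.** A word of length $n$ is *typical* if it is $K_n$-regular and each of $|\rho-\alpha n|$, $|\nu|$, and $|\tau-n/q|$ is at most $\sqrt n\ln^4n$.

**Lemma 11.** The word $X_n$ is typical with probability $1-O(n^{-10})$.

*Proof.* By Lemma 6, regularity fails with probability at most $n\sum_{\ell>K_n}e^{-\ell/8}=O(n^{-10})$.

For large $n$, a regular word has no alternating factor longer than $K_n$. So $\tau$ may be replaced by the count restricted to lengths at most $K_n$, whose mean is still $n/q+O(1)$. Changing one symbol changes this count, $\rho$, and $\nu$ by $O(K_n^2)$. The bounded differences inequality [15] bounds the probability of a deviation $z$ from the mean by $2\exp(-\Omega(z^2/(nK_n^4)))$, which proves the claim. ∎

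**Theorem 2.** If $n$ is large, $x\in\mathbb Z_q^n$ is typical, and $1\le t\le n^{0.7}$, then
$$\ln\frac{|L_t(x)|}{M(n,t)}=\frac{t\,(\rho(x)-\alpha n)}{\alpha n}-\kappa'\,\frac{t^2}n+\tilde O\Big(\frac tn+\frac{t^3}{n^2}\Big).$$

*Proof.* Let $N=n/\ln^7n$, and substitute $u=Nu'/c_{10}$ and $v=Nv'/c_{01}$. By (4), the terms of $\ln W_x$ of degree at least two sum to $O(K_n^6N^2/n)=o(N)$ when $|u'|,|v'|<1$. So Lemma 9 applies to (1), with $H=N^{-1}\ln W_x$ and $A=1/(1-uv)$. It gives
$$\ln|L_t(x)|=\ln\frac{(c_{10}c_{01})^t}{(t!)^2}+t^2\Big(\frac{c_{20}}{c_{10}^2}+\frac{c_{11}}{c_{10}c_{01}}+\frac{c_{02}}{c_{01}^2}\Big)+O\Big(\frac tN+\frac{t^3}{N^2}\Big).$$

By Lemma 2 and typicality, the first term is $\ln M(n,t)+t(\rho-\alpha n)/(\alpha n)+\tilde O(t/n)$. The expression multiplying $t^2$ is
$$\frac1n\Big(-\frac1{2\alpha}-\frac q{\alpha\beta}+\frac12\Big)+\tilde O(n^{-3/2})=-\frac{\kappa'}n+\tilde O(n^{-3/2}).$$
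The claim follows, since $t^2n^{-3/2}\le t/n+t^3/n^2$. ∎

### B. Balls with Large Radius

A random word has repetitive factors of logarithmic length, so Lemma 8 does not reach a linear radius. We now use only positive values of $u$ and $v$.

The first lemma shows that the sphere sizes of every word are nearly log-concave. It applies Lemma 3 recursively. The use of that lemma to bound a duality gap goes back to Aubin and Ekeland [16].

For $|x|\le n$, let $\varphi_x(a,b)=\ln|DI_{a,b}(x)|$ on the integer points of $[0,|x|]\times[0,n]$. Let $\hat\varphi_x$ be its least concave majorant on this rectangle.

**Lemma 12.** For every $x\in\mathbb Z_q^n$, we have $0\le\hat\varphi_x-\varphi_x=O(n^{0.1})$ at all integer points.

*Proof.* Let $e(\ell)$ be the supremum of $\hat\varphi_x(p)-\varphi_x(\lfloor p\rfloor)$ over words of length at most $\ell$ and real points $p$. If $|x|\le1$, then $b\ln q\le\varphi_x(a,b)\le(b+1)\ln q$. So $e(1)=O(1)$. Appending a symbol, or removing the last one, shows that
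$$\varphi_x(a,b)\le\varphi_x(a,b+1),\qquad\varphi_x(a,b)\le\varphi_x(a+1,b)+\ln q.\tag{5}$$

Let $k=3^{20}$. Split a word $x$ of length at most $\ell$ into factors $x^1,\dots,x^k$, possibly empty, of length at most $\lceil\ell/k\rceil$. Let $S_i\subset\mathbb R^3$ be the graph of $\varphi_{x^i}$.

Each word of $DI_p(x)$ is a concatenation of words of $DI_{p_i}(x^i)$, for one of at most $(n+1)^{2k}$ decompositions $p=\sum p_i$. Hence, for integer $p$, the set $S_1+\dots+S_k$ contains a point $(p,z)$ with $z\ge\varphi_x(p)-2k\ln(n+1)$. For real $p$, its convex hull therefore contains a point $(p,z)$ with $z\ge\hat\varphi_x(p)-2k\ln(n+1)$.

By Lemma 3 there is a decomposition $p=\sum p_i$, with at most three noninteger terms, such that
$$z\le\sum_i\varphi_{x^i}(\lfloor p_i\rfloor)+3e(\lceil\ell/k\rceil).$$
Concatenation of words of prescribed lengths is injective. So the sum is at most $\varphi_x(\sum_i\lfloor p_i\rfloor)$, which is at most $\varphi_x(\lfloor p\rfloor)+O(1)$ by (5). Thus $e(\ell)\le3e(\lceil\ell/k\rceil)+O(\ln n)$, and $e(n)=O(n^{1/20}\ln n)$. ∎

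For $0<u,v\le r_0$, write $\theta=(\ln u,\ln v)$ and
$$\Phi_x(\theta)=\ln W_x(u,v),\qquad\Delta(x,x')=\Phi_x+\Phi_{x'}-\Phi_{xx'}.$$
The function $\Phi_x$ is convex and increasing. We have $1\le W_x\le e^{|x|/16}$ even for $u,v\le r_1$, and $r_1\ge er_0$. By convexity, both partial derivatives of $\Phi_x$ lie in $[0,|x|/16]$.

**Lemma 13.** For all words $x,x'$, we have $W_{xx'}\ge\max(W_x,W_{x'})$ and
$$0\le\Delta(x,x')\le\ln\big(4\min(|x|,|x'|)+2\big).$$

*Proof.* Assume both words are nonempty. Restrictions of canonical scripts are canonical, so $\Delta\ge0$.

Since $\operatorname{lcs}$ is superadditive and $uv<1$, the term of $yy'$ in $W_{xx'}$ is at least the product of the terms of $y$ in $W_x$ and of $y'$ in $W_{x'}$. Fixing $y=x$ or $y'=x'$ gives the first claim.

By the derivative bound and Markov's inequality, words of length at most $2|x|$ carry at least half of $W_x$. So a single length carries at least $W_x/(4|x|+2)$. Restricting $y$ to this length makes concatenation injective, and gives $\Delta\le\ln(4|x|+2)$. The same argument applies to $x'$. ∎

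By subadditivity, the limit $F=\lim\mathbb E\Phi_{X_n}/n$ exists. It is convex and Lipschitz. Appending blocks of length $n$ one at a time in Lemma 13 gives
$$0\le\mathbb E\Phi_{X_n}-nF\le\ln(4n+2).\tag{6}$$

The next lemma splits a nearly additive quantity dyadically, as is done in first-passage percolation [17]. A bar denotes subtraction of the mean.

**Lemma 14.** Divide $X_n$ into blocks $B_1,\dots,B_k$ of prescribed lengths in $[m,2m)$, where $m\ge2$. On every square of side at most 3 in the domain of $\theta$,
$$\Big\|\sup\Big|\bar\Phi_X-\sum_i\bar\Phi_{B_i}\Big|\Big\|_2=O\big(\sqrt{n/m}\,\ln^2m\big).$$
Consequently, $s_m(\theta)=\|\bar\Phi_{X_m}(\theta)\|_2/\sqrt m$ converges to a continuous function $s(\theta)$, and $|s-s_m|=O(m^{-1/2}\ln^2m)$.

*Proof.* Merge neighboring blocks in pairs, round after round. Then $\sum_i\Phi_{B_i}-\Phi_X$ is the sum of the values of $\Delta$ at all merges. Round $j$ has at most $2k/2^j$ merges, and their values are independent. Each value is $O(j+\ln m)$ and is $O(2^jm)$-Lipschitz. Lemma 4 bounds the centered total by $O\big(\sum_j\sqrt{k/2^j}\,(j+\ln m)^{3/2}\big)$, as required.

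Now take all blocks but one of length $m$, and let $n\to\infty$. Every limit point of $s_n(\theta)$ is within $O(m^{-1/2}\ln^2m)$ of $s_m(\theta)$. So the continuous functions $s_m$ converge uniformly. ∎

For $0<\delta\le\delta_0$, define
$$\theta^0(\delta)=\big(\ln(\delta/\alpha),\ln(\delta/\beta)\big),\qquad\Theta_\delta=\theta^0(\delta)+[-1,1]^2,\qquad F_\delta(\theta)=F(\theta)-\delta(\theta_1+\theta_2).$$

**Lemma 15.** Uniformly on $\Theta_\delta$,
$$F=\alpha u+\beta v-\tfrac12\alpha u^2-quv+\tfrac12\beta^2v^2+O(\delta^{2.9}),\qquad s=u\sqrt{\alpha(1-\alpha)}+O(\delta^{1.4}).$$
Moreover, if $n\ge\delta^{-3}$, then
$$\Big\|\sup_{\Theta_\delta}\big|\Phi_X-nF-u\bar\rho(X)\big|\Big\|_2=O\big(\delta^{1.4}\sqrt n+\ln n\big).\tag{7}$$

*Proof.* Let $T(u,v)$ be the quadratic polynomial in the statement, and let $m=\lceil\delta^{-3}\rceil$. For a random block $B$ of length in $[m,2m)$, put
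$$\xi_B=\Phi_B-|B|\,T-u\bar\rho(B).$$
This function is $O(m)$-Lipschitz and is always $O(m)$. If $B$ is typical, Lemma 2 and (4) bound it by a fixed power of $\ln m$, because $u,v=O(\delta)$. By Lemma 11, $\|\sup|\xi_B|\|_2=O(\delta^{-0.05})$.

Taking expectations with $|B|=m$ and using (6) gives the estimate of $F$. Taking standard deviations and using Lemma 14 gives the estimate of $s$.

For (7), divide $X$ into $k\le\delta^3n$ such blocks. Combine (6), Lemma 14, and Lemma 4 applied to the functions $\xi_{B_i}$. It remains to replace $\sum_i\bar\rho(B_i)$ by $\bar\rho(X)$. Their difference is a sum of $k-1$ independent centered indicators, so its norm is $O(\sqrt k)$. ∎

For $\theta=\theta^0(\delta)+\eta$ in $\Theta_\delta$, Lemma 15 gives
$$F_\delta(\theta)=\delta\ln\frac{\alpha\beta e^2}{\delta^2}+\delta\sum_{j=1}^2(e^{\eta_j}-1-\eta_j)-\kappa'\delta^2+O\big(\delta^2|\eta|+\delta^{2.9}\big).\tag{8}$$
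Hence every minimizer of $F_\delta$ on $\Theta_\delta$ has $|\eta|=O(\delta^{0.95})$. Also, the values of $F_\delta$ on the boundary exceed its value at the center by at least $\delta/4$. A normal limit requires the minimizer to be unique, and this is the purpose of the next lemma.

**Lemma 16.** For $0<\delta\le\delta_0$, the function $F$ is strictly convex on $\Theta_\delta$.

*Proof.* The proof has three steps.

**Step 1: a sharper bound on $\Delta$.** Fix $\theta\in\Theta_\delta$, and let $K=K_n$. We claim that, with probability $1-O(n^{-10})$, all pairs of adjacent factors $x,x'$ of $X_n$ satisfy $\Delta(x,x')=O(\ln\ln n)$.

Call a cut *clean* if $\sum|\pi_{X_I}|\le1/4$, where the sum is over the intervals $I$ of length at most $K$ that cross it. For small $\delta_0$, Corollary 1 and Markov's inequality show that each cut is clean with probability at least $1/2$. These events are independent for cuts spaced $2K$ apart. So, with the claimed probability, $X$ is $K$-regular and any $K^3$ consecutive cuts include a clean one.

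By regularity, the longer intervals crossing a cut contribute at most another $1/4$. Suppose $x$ and $x'$ meet at a clean cut. In (3) for $xx'$, the partitions that use this cut contribute $W_xW_{x'}$. Those that contain a given crossing interval $I$ contribute at most $|\pi_{X_I}|\,W_xW_{x'}$ in modulus, by the first claim of Lemma 13. Hence $\Delta(x,x')\le\ln2$.

For an arbitrary cut, Lemma 13 suffices if $|x'|\le K^3$. Otherwise write $x'=zz'$, with $|z|\le K^3$ and a clean cut after $z$. Then
$$\Delta(x,x')\le\Delta(x,z)+\Delta(xz,z')=O(\ln K),$$
which proves the claim.

On the exceptional event, Lemma 13 still gives $\Delta=O(\ln n)$. Thus $2\mathbb E\Phi_{X_n}-\mathbb E\Phi_{X_{2n}}=O(\ln\ln n)$. Summing over the lengths $2^jn$ with weights $2^{-j-1}$ gives
$$\mathbb E\Phi_{X_n}(\theta)=nF(\theta)+O(\ln\ln n).\tag{9}$$

**Step 2: words with a strongly convex $\Phi$.** There is a constant $K_0\ge1/\varepsilon$ for which $K_0$-regular words of every length exist. Such words resemble the synchronization strings of [18].

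To see this, let $p_j$ be the probability that $X_j$ is $K_0$-regular. Lemma 6 gives
$$p_j\ge p_{j-1}-\sum_{K_0<\ell\le j}e^{-\ell/8}p_{j-\ell}.$$
If $\sum_{\ell>K_0}e^{-\ell/16}\le1-e^{-1/16}$, induction yields $p_j\ge e^{-1/16}p_{j-1}>0$.

A $K_0$-regular word $w$ has $\rho(w)\ge|w|/K_0$. By Lemma 2 and (4), the Hessian of $\Phi_w$ on $\Theta_\delta$ is
$$\operatorname{diag}\big(\rho(w)u,\ (\beta|w|+q)v\big)+O(\delta^2|w|).$$
For small $\delta_0$, its eigenvalues are at least $c\delta|w|$, where $c>0$ is a constant.

**Step 3: strict convexity.** Suppose that $F(\theta+h)+F(\theta-h)=2F(\theta)$, where $h\ne0$ and $\theta\pm h\in\Theta_\delta$. Put
$$D_x=\Phi_x(\theta+h)+\Phi_x(\theta-h)-2\Phi_x(\theta)\ge0.$$
By (9), $\mathbb ED_{X_n}=O(\ln\ln n)$.

Fix a $K_0$-regular word $w$ of length $\lfloor\frac12\log_qn\rfloor$. With probability tending to one, $X_n=xwx'$ for some $x,x'$, and the conclusion of Step 1 holds at all three points. On this event,
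$$D_{X_n}\ge D_x+D_w+D_{x'}-O(\ln\ln n)\ge c\delta|h|^2|w|-O(\ln\ln n).$$
The right side has order $\ln n$, which contradicts the bound on $\mathbb ED_{X_n}$. ∎

### C. The Limit Law

Let $\theta^*(\delta)$ be the unique minimizer of $F_\delta$ on $\Theta_\delta$, and define
$$\lambda(\delta)=F_\delta(\theta^*(\delta))-\delta\ln\frac{\alpha\beta e^2}{\delta^2},\qquad\sigma(\delta)=s(\theta^*(\delta)).$$
By (8) and Lemma 15,
$$\lambda(\delta)=-\kappa'\delta^2+O(\delta^{2.9}),\qquad\sigma(\delta)=\frac\delta{\sqrt{q-1}}+O(\delta^{1.4}).\tag{10}$$
In particular, $\sigma>0$ on $(0,\delta_0]$.

**Theorem 3.** For every $q\ge2$ there is $\delta_0>0$ such that, for every sequence of integers $t=t(n)$ with $1\le t\le\delta_0n$, the variable
$$Z_n=\frac{\ln|L_t(X)|-\ln M(n,t)-n\lambda(t/n)}{\sigma(t/n)\sqrt n}$$
converges in distribution to a standard normal variable. If $t=o(n)$, then moreover
$$Z_n-\frac{\rho(X)-\alpha n}{\sqrt{\alpha(1-\alpha)n}}\longrightarrow0\quad\text{in probability.}$$

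*Proof.* Write $\delta=t/n$, and use $O_P$ and $o_P$ for bounds in probability. We may pass to subsequences.

If $t\le n^{0.7}$, then $\tilde O(t/n+t^3/n^2)$ and $n\delta^{2.9}$ are both $o(\delta\sqrt n)$. Both claims follow from Theorem 2, Lemma 11, (10), and the central limit theorem for $\rho(X)$.

Assume now that $t>n^{0.7}$ and that $\delta$ converges. Then $n\ge\delta^{-3}$ and $\delta\sqrt n>n^{0.2}$. Let $Y=\Phi_X-nF$. By (7),
$$\sup_{\Theta_\delta}|Y|=O_P(\delta\sqrt n)=o_P(t).\tag{11}$$

We first express the size of the ball through $\Phi_X$. For $\theta\in\mathbb R^2$, put
$$V(\theta)=\max_{0\le a,b\le n}\big(\varphi_X(a,b)+a\theta_1+b\theta_2\big).$$
By convex duality, $\hat\varphi_X(t,t)=\inf_\theta\big(V(\theta)-t(\theta_1+\theta_2)\big)$.

On $\Theta_\delta$ we have $V\le\Phi_X\le V+\ln(2(n+1)^2)$. Indeed, every word of $DI_{a,b}(X)$ contributes at least $u^av^b$ to $W_X$, and the terms with $b\le n$ carry at least half of $W_X$.

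By (8) and (11), with probability tending to one, the convex function $V-t(\theta_1+\theta_2)$ is larger on the whole boundary of $\Theta_\delta$ than at its center. Its infimum is then attained in $\Theta_\delta$, and Lemma 12 gives
$$\ln|L_t(X)|=\min_{\Theta_\delta}\,(nF_\delta+Y)+O(n^{0.1}).$$
Let $\hat\theta$ attain this minimum. Since $\ln M(n,t)=t\ln(\alpha\beta e^2/\delta^2)+O(\ln n)$, we obtain
$$Y(\hat\theta)-O(n^{0.1})\le\sigma(\delta)\sqrt n\,Z_n\le Y(\theta^*(\delta))+O(n^{0.1}).\tag{12}$$
Also, by (11),
$$F_\delta(\hat\theta)-F_\delta(\theta^*(\delta))=o_P(\delta).\tag{13}$$

**Case 1: $\delta\to0$.** By (8) and (13), both $\hat\theta$ and $\theta^*(\delta)$ are within $o_P(1)$ of $\theta^0(\delta)$. By (7), both outer expressions in (12) equal $(\delta/\alpha)\bar\rho(X)+o_P(\delta\sqrt n)$. Together with (10), this proves both claims.

**Case 2: $\delta\to\delta_\infty>0$.** By (13), continuity of $F$, and Lemma 16, both $\hat\theta$ and $\theta^*(\delta)$ converge in probability to $\theta_\infty=\theta^*(\delta_\infty)$. In particular, $\sigma(\delta)\to s(\theta_\infty)$.

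Fix $m$, and divide $X$ into blocks of length $m$, except for one of length in $[m,2m)$. By (6) and Lemma 14, near $\theta_\infty$ we may replace $Y/\sqrt n$ by $n^{-1/2}\sum_i\bar\Phi_{B_i}$. The supremum of the error has norm $O(m^{-1/2}\ln^2m)+o(1)$.

On a square of side $\zeta$ around $\theta_\infty$, the oscillation of $n^{-1/2}\sum_i\bar\Phi_{B_i}$ has norm $O(\zeta\sqrt m)$. This is Lemma 4, applied to $\Phi_{B_i}(\theta)-\Phi_{B_i}(\theta_\infty)$ after rescaling the square. At $\theta_\infty$ itself, the sum converges to $N(0,s_m(\theta_\infty)^2)$ by the classical central limit theorem.

Let $n\to\infty$, then $\zeta\to0$, and then $m\to\infty$. It follows that both outer expressions in (12) equal $Y(\theta_\infty)+o_P(\sqrt n)$, and that $Y(\theta_\infty)/\sqrt n$ converges to $N(0,s(\theta_\infty)^2)$. ∎

Comparing Theorems 1 and 3 locates the radius at which the average stops being typical.

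**Corollary 2.** Let $1\le t\le\delta_0n$ and $Q_n=|L_t(X)|/\mathbb E|L_t(X)|$.

1. If $t/\sqrt n\to0$, then $Q_n\to1$ in probability.
2. If $t/\sqrt{(q-1)n}\to c\in(0,\infty)$, then $Q_n$ converges in distribution to $e^{cZ-c^2/2}$, where $Z$ is standard normal.
3. If $t/\sqrt n\to\infty$, then $Q_n=e^{-\Theta(t^2/n)}$ with probability tending to one.

*Proof.* With $\delta=t/n$, the two theorems give
$$\ln Q_n=\sigma(\delta)\sqrt n\,Z_n-n\big(\psi(\delta)-\lambda(\delta)\big)+O(\delta+n^{-1/3}).$$
By (10), $\psi(\delta)-\lambda(\delta)=\delta^2/(2(q-1))+O(\delta^{2.9})$. The three claims follow. ∎

Levenshtein [7] proved that there are $t$-deletion-correcting codes of size at least
$$\frac{q^{n+t}}{\big(\sum_{i=0}^t\binom ni(q-1)^i\big)^2}.\tag{14}$$

**Corollary 3.** Fix $0<\delta\le\delta_0$, and let $t=\lfloor\delta n\rfloor$. For large $n$, there is a $t$-deletion-correcting code in $\mathbb Z_q^n$ whose size exceeds (14) by a factor of at least
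$$\exp\left(n\left(\frac{5q-3}{2(q-1)^2}\,\delta^2-O(\delta^{2.9})\right)\right).$$

*Proof.* By Theorem 3, a fraction $\frac12-o(1)$ of the words have a ball of size at most $M(n,t)e^{n\lambda(t/n)}$. Choose codewords greedily among them, discarding the ball of each chosen word. The resulting code has FLL distance greater than $t$, so it corrects $t$ deletions. Its size is at least $q^ne^{-n\lambda(t/n)}/(3M(n,t))$.

The expression (14) equals $q^n\exp\big(n(\delta^2+O(\delta^3))+O(1)\big)/M(n,t)$. The claim follows from (10), since $\kappa'-1=(5q-3)/(2(q-1)^2)$. ∎

## References

[1] F. Sala and L. Dolecek, "Counting sequences obtained from the synchronization channel," *Proc. IEEE ISIT*, 2013.

[2] D. Bar-Lev, T. Etzion, and E. Yaakobi, "On Levenshtein balls with radius one," *Proc. IEEE ISIT*, 2021. Extended version: arXiv:2206.07995.

[3] G. Wang and Q. Wang, "On the size distribution of Levenshtein balls with radius one," arXiv:2204.02201.

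[4] L. He and M. Ye, "The size of Levenshtein ball with radius 2: Expectation and concentration bound," *Proc. IEEE ISIT*, 2023.

[5] Y. Xi, Y. Sun, and G. Ge, "On the fixed-length-burst Levenshtein ball with unit radius," arXiv:2506.07817.

[6] W. Yu, G. Ge, and M. Schwartz, "An exact diameter theorem for the insertion–deletion metric," arXiv:2612.45649.

[7] V. I. Levenshtein, "Bounds for deletion/insertion correcting codes," *Proc. IEEE ISIT*, 2002.

[8] G. Bilardi and M. Schimd, "Computable bounds and Monte Carlo estimates of the expected edit distance," arXiv:2211.07644.

[9] R. Arratia and M. S. Waterman, "A phase transition for the score in matching random sequences allowing deletions," *Ann. Appl. Probab.*, vol. 4, 1994.

[10] V. Chvátal and D. Sankoff, "Longest common subsequences of two random sequences," *J. Appl. Probab.*, vol. 12, 1975.

[11] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

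[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[13] D. Brydges and T. Spencer, "Self-avoiding walk in 5 or more dimensions," *Comm. Math. Phys.*, vol. 97, 1985.

[14] C. Greene, "A class of lattices with Möbius function ±1, 0," *European J. Combin.*, vol. 9, 1988.

[15] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[16] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

[17] S. Chatterjee and P. S. Dey, "Central limit theorem for first-passage percolation time across thin cylinders," *Probab. Theory Related Fields*, vol. 156, 2013.

[18] B. Haeupler and A. Shahrasbi, "Synchronization strings: Codes for insertions and deletions approaching the Singleton bound," *Proc. ACM STOC*, 2017.
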